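# Condensation Without Collapse: Global Convergence of Attention on Markov Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer trained from small initialization condenses to nearly rank-one weights, and its attention passes through stages of focus and dilution. Existing theory describes the first stages and leaves open whether the data are ever learned. We study this question for a one-layer softmax Transformer whose embedding, query, key and output matrices are all trained from an i.i.d. Gaussian initialization. The data may be any Markov chain with positive transition probabilities, on a vocabulary of any size. The width $m$ need only be polynomial in the inverse initialization scale.

We prove that population gradient flow converges to the Bayes predictor, with high probability, in two settings. The first is the unmodified loss, when the product of the attention scale and the redundancy of the source is small. The second is any attention scale, when the attention logits are softly capped at a level that may be arbitrarily high. It follows that, with high probability, unmodified training fails only if a logit grows to order $\log m$. The main tool is a volume argument showing that condensation never makes the embeddings, queries or keys lose rank. It applies to arbitrary data and to any number of layers and heads. Whether the cap can always be removed remains open.

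## 1 Introduction

Under small initialization, the outer matrices of a Transformer first condense to low rank (Chen & Luo, 2025). Chen, Lin, Xu and Luo (2026) followed what happens next in a one-layer model on Markov data. Attention focuses on the most frequent token, the focus is diluted, and a second embedding direction can then emerge. Their analysis linearizes at successive critical points, and it reaches the second direction for a vocabulary of three tokens. On the basis of experiments, they suggest that the process continues until every token is learned.

This leaves a basic question open: *does training end at the correct predictor?* There are three obstacles to a proof. First, the loss depends on products of weight matrices. Its gradient can therefore vanish merely because the factors have low rank, and condensation drives the weights toward such points. Second, the trajectory may meet many saddles, and the later ones have no closed form. Third, the loss is not coercive, so the weights may diverge.

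We address these obstacles without locating the trajectory. The gradient flow has order $m^2$ coordinates, but its nonlinearity acts through a bounded number of them, so it hardly contracts volume. Rank-deficient weights occupy an exponentially small volume. A randomly initialized flow therefore stays away from them, however far the weights move.

Once rank is preserved, every non-optimal critical point is a strict saddle. A second volume estimate shows that each one is passed in time proportional to $\log m$, with no added noise. A scale-invariant gradient inequality bounds the length of the whole trajectory. The only remaining way to fail is saturation of the softmax, which we exclude either by a cap on the logits or by an a priori estimate.

**Our contributions.**

1. We prove that the smallest singular values of the embedding, query and key features stay above a fixed fraction of their initial size (Theorem 3.2).
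2. We prove convergence to the Bayes predictor for every positive Markov chain, with a logit cap at any attention scale (Theorem 3.3) and without a cap under a smallness condition (Theorem 3.5).
3. We show that strict-saddle landscape results for merged weights transfer to the factored model, and that residual stacks of any depth learn every positive chain (Theorem 3.6).

To our knowledge, these are the first results that take a softmax attention layer with all four matrices trained from small random initialization to the Bayes predictor of a general Markov chain. Appendix A discusses earlier work.

## 2 Preliminaries

### 2.1 Basic notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $s_d(\cdot)$ for the $d$-th largest singular value. The all-ones vector is $\mathbf 1$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the width or the initialization scale.

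### 2.2 Markov data generation

**Definition 2.1 (Markovian data).** Tokens in $\{1,\dots,d\}$, $d\ge2$, follow a Markov chain whose transition matrix $P$ satisfies $p_{\min}:=\min_{i,j}P_{ij}>0$. Its stationary distribution is $\pi$. The label of a sequence is its next token.

This includes the chains $P=\lambda I+(1-\lambda)\mathbf 1\pi^\top$ of Chen et al. (2026), for every $0<\lambda<1$ and every positive $\pi$.

### 2.3 One-layer transformer

**Definition 2.2 (One-layer transformer).** The parameters $\theta$ are $W_0\in\mathbb R^{d\times m}$, $W_1\in\mathbb R^{m\times d}$ and $W_Q,W_K\in\mathbb R^{m\times m}$. Let $X$ be the matrix whose rows are the rows of $W_0$ selected by the input tokens. The output logits are the last row of $\operatorname{Attn}(X)W_1$, where
$$\operatorname{Attn}(X)=\operatorname{softmax}(\tau XW_QW_K^\top X^\top)X .$$
We call the constant $\tau>0$ the *attention scale*, and we set $\Phi=W_0W_QW_K^\top W_0^\top$ and $M=W_0W_1$.

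The model of Chen et al. (2026) is the case $\tau=1$.

### 2.4 Training objective and gradient-flow dynamics

As in that paper, we work in the limit of infinite sample size and context length. Define
$$\mathbb A(S)_{ij}=\frac{\pi_je^{S_{ij}}}{\sum_k\pi_ke^{S_{ik}}},\qquad \ell(Z)=\sum_i\pi_i\operatorname{KL}\big(P_i\,\|\,\operatorname{softmax}(Z_i)\big),$$
where $P_i$ and $Z_i$ are rows. The excess cross-entropy is
$$\mathcal L(\theta)=\ell\big(\mathbb A(\tau\Phi)M\big).$$
It vanishes exactly when the model outputs the Bayes predictor $P$.

All entries of $\theta_0$ are independent $\mathcal N(0,\sigma^2/m)$ variables. Let $\rho(\theta)$ be the largest operator norm of a weight matrix, so that $\rho(\theta_0)\approx2\sigma$. Small initialization corresponds to small $\sigma$.

Part of our analysis applies to a wider class of losses.

**Definition 2.3 (Coupled loss).** Allow $H$ pairs $(W_Q^h,W_K^h)$, with corresponding matrices $\Phi_h$. Put $F(\theta)=(\Phi_1,\dots,\Phi_H,M)\in\mathbb R^n$, where $n=(H+1)d^2$. A *coupled loss* is a function $L=f\circ F$ with $f\ge0$ of class $C^3$.

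For example, take any stack of the blocks in Definition 2.2, with any number of summed heads and with or without residual connections. Every hidden state is a combination of rows of $W_0$ whose coefficients depend smoothly on the $\Phi_h$. The cross-entropy of the stack on any finite dataset is therefore a coupled loss.

We study the flow $\dot\theta=-\nabla L(\theta)$. It exists for all $t\ge0$, since $|\theta_t-\theta_0|^2\le tL(\theta_0)$.

**Proposition 2.4 (Conservation laws and divergence).** The gradient flow of a coupled loss conserves
$$\mathcal I_0=W_0^\top W_0-W_1W_1^\top-\sum_h\big(W_Q^hW_Q^{h\top}+W_K^hW_K^{h\top}\big),\qquad \mathcal I_h=W_Q^{h\top}W_Q^h-W_K^{h\top}W_K^h .$$
It contracts volume at the rate
$$\Delta L=\operatorname{tr}\big(\nabla^2f\,DF\,DF^\top\big)+2\sum_h\operatorname{tr}(\nabla_{\Phi_h}f)\,\langle W_Q^h,W_K^h\rangle.\tag{1}$$

## 3 Theoretical results

### 3.1 Idea: following volume instead of trajectories

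**Definition 3.1.** A point $\theta$ is *$\eta$-nondegenerate* if, for every $h$,
$$s_d(W_0)\ge\eta\sigma,\qquad s_d(W_0W_Q^h)\ge\eta\sigma^2,\qquad s_d(W_0W_K^h)\ge\eta\sigma^2.$$

At such a point, any variation $(\delta\Phi_h,\delta M)$ is produced by $\delta W_1=W_0^+\delta M$ and $\delta W_K^{h\top}=(W_0W_Q^h)^+\delta\Phi_h(W_0^+)^\top$, where $^+$ is the pseudoinverse. Hence
$$|\nabla_Mf|\le\frac{|\nabla L|}{\eta\sigma},\qquad|\nabla_{\Phi_h}f|\le\frac{|\nabla L|}{\eta^2\sigma^3}.\tag{2}$$

Violating nondegeneracy means confining a vector in $\mathbb R^m$ to a small ball, which costs a factor exponential in $m$ in volume. The first term of (1) is the trace of an $n\times n$ matrix, and the second involves inner products that start small and change slowly. So the flow contracts volume too slowly to pay this cost.

**Theorem 3.2 (No collapse).** There are $\eta\in(0,1)$ and $C$, depending only on $d$ and $H$, with the following property. Let $L=f\circ F$ be a coupled loss and let $R>0$. Suppose $\Lambda\ge\max\{2,R,\sigma,1/\sigma\}$ bounds $|\nabla f|$ and $\|\nabla^2f\|$ on $F(\{\rho\le R\})$, and $m\ge\Lambda^C$. Then, with probability at least $1-e^{-m/C}$, the point $\theta_t$ is $\eta$-nondegenerate at every time $t\le m^{1/4}$ such that $\sup_{u\le t}\rho(\theta_u)\le R$.

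The constant $\eta$ does not depend on the loss, on $\sigma$ or on $R$. Independence of $R$ is what later allows us to prove that the weights stay bounded.

The theorem is consistent with condensation. Some singular values may become much larger than the others, but the unused directions remain present at their initial scale.

### 3.2 Convergence to the Bayes predictor

For $B\ge1$, define the capped loss
$$\mathcal L_B(\theta)=\mathcal L(\theta)+\Omega(\tau\Phi),\qquad\Omega(S)=\sum_{i,j}\big(|S_{ij}|-B\big)_+^4 .$$
Its gradient flow coincides with that of $\mathcal L$ until some attention logit exceeds $B$ in absolute value.

**Theorem 3.3 (Global convergence for every chain).** For every $P$ there is $C=C(P)$ such that the following holds for all $\sigma,\tau>0$ and $B\ge1$. Put $\Lambda=\max\{\sigma,1/\sigma,\tau,1/\tau,e^B\}$ and let $m\ge\Lambda^C$. With probability at least $1-1/m$, the gradient flow of $\mathcal L_B$ has total length at most $\Lambda^C$ and satisfies
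$$\mathcal L(\theta_t)\le\mathcal L_B(\theta_t)\le\frac{\Lambda^C\log m}{t}\qquad\text{for all }t>0 .$$
In particular, $\theta_t$ converges, and its limit outputs exactly the Bayes predictor.

For fixed $\tau$ and $B$ and large $m$, the theorem covers entries of standard deviation $m^{-\gamma}$ whenever $|\gamma-\frac12|\le1/C$. When $\gamma>\frac12$, the initial operator norms tend to zero. The final ones do not, unless $P$ is uniform, so the result lies outside the lazy regime.

No genericity of $P$ is assumed. Chen et al. (2026) invoke an asymmetry among the rare tokens to leave a degenerate point with saturated attention. Under any cap, the exactly symmetric chain is learned completely as well.

Taking $B$ proportional to $\log m$ gives a statement about the original model and loss.

**Corollary 3.4 (Logit growth is the only obstruction).** Let $\tau=1$. There is $c=c(P)>0$ such that, for $m\ge e^{1/c}$ and $m^{-c}\le\sigma\le m^c$, the following holds with probability at least $1-1/m$. Either the gradient flow of $\mathcal L$ converges to the Bayes predictor, or $\max_{i,j}|\Phi_{ij}|$ exceeds $c\log m$ at some time.

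### 3.3 Convergence without a cap

Let $\zeta^2=\ell(0)$. This is the *redundancy* of the source, that is, $\log d$ minus its entropy rate. Assume $\zeta>0$ and put
$$\rho_*=(\zeta/\tau)^{1/6},\qquad\xi=\tau\rho_*^4=(\tau\zeta^2)^{1/3}.$$
For small logits, the query-dependent part of the output has size at most of order $\tau\rho^6$. Thus $\rho_*$ is the natural final size of the weights, and $\xi$ is the natural size of the attention logits.

**Theorem 3.5 (Global convergence of unmodified training).** There is $c=c(d,p_{\min})>0$ with the following property. Suppose
$$\sigma=\kappa\rho_*,\qquad0<\kappa\le1,\qquad\xi\le c\,\kappa^{28}.$$
Then Theorem 3.3 holds for the gradient flow of the unmodified loss $\mathcal L$, with $B=1$ in the definition of $\Lambda$.

The hypothesis holds in two cases of interest.

- It holds for **every chain** and every $\kappa$, once $\tau$ is small enough.
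- It holds for **$\tau=1$** and every $\kappa$, once $P$ is close enough to uniform. This includes the model, loss and chains of Chen et al. (2026), for every $d$, when $\lambda$ is small and $\pi$ is nearly uniform.

The attention logits remain small in this regime, but the weights still move far. For a fixed chain that is not i.i.d., they must grow by a factor of order at least $1/\kappa$.

### 3.4 Other losses and deeper models

Consider a residual stack with $N$ layers, $H_0$ heads per layer and a branch weight $0<a<1$:
$$X_l=X_{l-1}+\frac a{H_0}\sum_{h=1}^{H_0}\operatorname{Attn}_{l,h}(X_{l-1}).$$
Its long-context excess loss is $\ell(T_NM)$, where $T_0=I$ and
$$T_l=\Big(I+\frac a{H_0}\sum_h\mathbb A(\tau T_{l-1}\Phi_{l,h}T_{l-1}^\top)\Big)T_{l-1}.$$

**Theorem 3.6.** Put $\Lambda=\max\{2,\sigma,1/\sigma\}$. In each case below there is a constant $C$, depending only on $f$, such that the conclusion holds with probability at least $1-1/m$ whenever $m\ge\Lambda^C$.

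1. **Transfer from merged weights.** Let $f$ be real analytic, with minimum $0$, compact sublevel sets, and derivatives of orders one to three that grow at most polynomially. Suppose that $\nabla^2f$ has a negative eigenvalue at every critical point with $f>0$. Then the flow of $L=f\circ F$ converges, and $L(\theta_t)\le\Lambda^C(\log m)/t$.
2. **Residual stacks.** Let $f=\ell(T_NM)$, for any $P,N,H_0,a,\tau$. Then, with no cap, $L(\theta_t)\le Ce^{-\sigma^2t/C}$.

Part 2 is easier than Theorem 3.3, because the residual path removes the saddles. Without that path, attention itself must carry the identity of the last token.

## 4 Conclusion

At large width, condensation does not destroy the directions that later stages of training need. This fact lets us pass from a local description of the first stages to convergence of the whole trajectory. For the one-layer model on Markov data, neither low-rank points nor saddles nor symmetry among tokens can stop learning while the attention logits stay bounded.

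## Limitation

We do not prove that unmodified training converges for every chain at $\tau=1$. There we obtain only Corollary 3.4. We also do not describe the order of the later stages, so the recurrence of the focus–dilution cycle is neither proved nor refuted.

The exponent $C(P)$ is not explicit. The width condition excludes the limit $\sigma\to0$ at fixed $m$, and it need not allow $\tau=m^{-1/2}$ or entries of standard deviation $1/m$. The convergence theorems for Markov data concern population gradient flow with infinite context. Value matrices, MLP blocks and LayerNorm are not treated, and we report no experiments.

## A Related Works

**Training dynamics of attention.** The closest work is Chen et al. (2026), whose model and population loss we use. Existing global results rest on different assumptions. Wu et al. (2023) and Song et al. (2024) obtain linear convergence from overparameterization and conditions on the initial weights. Goel et al. (2026) treat regression with a merged score matrix and a preconditioned, regularized algorithm. Petit et al. (2026) use infinitely many heads and merged scores, and assume that the flow converges.

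Vashisht and Ramaswamy (2026) express factored training as a preconditioned flow on merged weights. Gabet et al. (2026) point to singular differentials and noncoercivity as obstacles to using a benign landscape. Theorem 3.2 and Proposition C.2 address these two obstacles in our model.

**Transformers on Markov chains.** Makkuva et al. (2024a,b) study binary chains. They show that weight tying and initialization affect whether a one-layer model gets past the unigram predictor. Our output matrix is not tied to the embedding, and (1) depends on this.

**Small initialization and large width.** Conservation laws of the type in Proposition 2.4 are due to Arora et al. (2018) and Du et al. (2018). Chizat et al. (2022) analyze deep linear networks at infinite width. Chen, Yang, Zhao and Gu (2025) prove that the features of infinitely wide MLPs remain linearly independent at each finite time. Theorem 3.2 concerns a different architecture and gives a quantitative bound at finite width.

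**Tools.** Comparing a flow with a nearly invariant measure through Liouville's formula is classical. That the stuck points near a strict saddle form a thin band is an idea of Jin et al. (2017). Escape times that grow geometrically from one saddle to the next appear in Du et al. (2017). Our length estimates adapt Łojasiewicz (1963), Kurdyka (1998), and D'Acunto and Kurdyka (2021). The quartic hinge was used for matrix completion by Ge et al. (2016). Growth of attention logits is also a known instability in practice (Wortsman et al., 2024).

## B Theoretical details in Secs. 2 and 3.1

From now on we write $E,U,Q,K$ for $W_0,W_1,W_Q,W_K$, and $\varphi_t$ for the flow map. Constants in this appendix depend only on $d$, $H$ and any indicated subscript.

**Proof of Proposition 2.4.** Put $G_M=\nabla_Mf$ and $G_h=\nabla_{\Phi_h}f$. The flow is
$$\dot E=-G_MU^\top-\sum_h\big(G_hEK_hQ_h^\top+G_h^\top EQ_hK_h^\top\big),$$
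$$\dot U=-E^\top G_M,\qquad\dot Q_h=-E^\top G_hEK_h,\qquad\dot K_h=-E^\top G_h^\top EQ_h .$$
Hence $E^\top\dot E=\dot UU^\top+\sum_h(\dot Q_hQ_h^\top+\dot K_hK_h^\top)$ and $Q_h^\top\dot Q_h=\dot K_h^\top K_h$. Adding transposes gives the conservation laws. Formula (1) follows from the chain rule, because $\Delta M=0$ and $\Delta\Phi_h=2\langle Q_h,K_h\rangle I$. ∎

Define
$$b(\theta)=\max_{0\le h\le H}\|\mathcal I_h\|,\qquad\chi(\theta)=\max_h|\langle Q_h,K_h\rangle|.$$
If $b(\theta)\le b$, then $\mathcal I_0\succeq-bI$. So for every matrix or vector $Y$,
$$\max\big\{\|U^\top Y\|,\|Q_h^\top Y\|,\|K_h^\top Y\|\big\}\le\|EY\|+\sqrt b\,\|Y\|.\tag{3}$$

**Lemma B.1 (Products control factors).** If $b(\theta)\le b$, then
$$\rho\le C\big(\sqrt b+\max_h\|\Phi_h\|^{1/4}+\|M\|^{1/2}\big).$$

*Proof.* By (3), $\|U\|^2\le\|M\|+\sqrt b\rho$. Drop the index $h$ and apply (3) twice, transposing in between:
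$$\|Q^\top QK^\top K\|\le\|EQK^\top K\|+\sqrt b\rho^3\le\|\Phi\|+2\sqrt b\rho^3 .$$
Since $\|Q^\top Q-K^\top K\|\le b$, both $\|Q\|^4$ and $\|K\|^4$ exceed the left side by at most $b\rho^2$. Finally,
$$\|E\|^2\le b+\|U\|^2+\sum_h(\|Q_h\|^2+\|K_h\|^2).$$
Thus $\rho^4\le C(\|M\|^2+\max_h\|\Phi_h\|+\sqrt b\rho^3+b\rho^2+b^2)$, and Young's inequality finishes the proof. ∎

In the next three lemmas, $\sigma=1$ and $R\ge2$. Let $\mathbb P_0$ be the Gaussian law of $\theta_0$, and define
$$\nu(d\theta)=e^{m|E|^2}\,\mathbb P_0(d\theta)\ \ge\ \mathbb P_0(d\theta).$$
The Lebesgue density of $\nu$ is proportional to $\exp(\frac m2\operatorname{tr}\mathcal I_0)$. It is therefore constant along the flow of every coupled loss.

**Lemma B.2 (Transport).** Let $m\ge R^C$ and $t\le m^{1/4}$. Let $\mathcal A$ be a measurable set of points with $\chi\le3\sqrt m$, along whose trajectories $\rho$, $|\nabla f|$ and $\|\nabla^2f\|$ are at most $R$ on $[0,t]$. Then $\chi$ grows by at most $\sqrt m$ on $[0,t]$, and
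$$\nu(\mathcal A)\le e^m\nu(\varphi_t\mathcal A).$$

*Proof.* We have
$$\tfrac d{dt}\langle Q_h,K_h\rangle=-\operatorname{tr}\big(G_hE(Q_hQ_h^\top+K_hK_h^\top)E^\top\big).$$
This is the trace of a $d\times d$ matrix, so its modulus is at most $CR^5$. The first claim follows.

Since $\|DF\|\le CR^3$, formula (1) gives $\int_0^t|\Delta L|\le CR^7m^{3/4}\le m$. By Liouville's formula, $\det D\varphi_t=\exp(-\int_0^t\Delta L)\ge e^{-m}$. A change of variables proves the second claim. ∎

Let $\mathcal S(b,R,x)=\{\theta:\ b(\theta)\le b,\ \rho(\theta)\le R,\ \chi(\theta)\le x\sqrt m\}$.

**Lemma B.3 (Total volume).** If $m\ge R^{C_b}$, then $\nu(\mathcal S(b,R,3))\le e^{C_bm}$, with $C_b$ independent of $R$.

*Proof.* Run the flow of the auxiliary coupled loss $\widetilde L=\frac12|F|^2$ for one unit of time. Along it, $|F|\le CR^4$, so $\rho\le C_bR^2$ by Lemma B.1. Hence Lemma B.2 applies, with a power of $R$ in place of $R$.

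By homogeneity, $\langle\nabla_E\widetilde L,E\rangle\ge2\widetilde L$. By Lemma B.1, $|E|\le C_b(1+\widetilde L^{1/4})$. Therefore $\frac d{dt}\widetilde L\le-c_b\widetilde L^{3/2}$ while $\widetilde L\ge1$.

At time $1$ we thus have $\widetilde L\le C_b$, whatever the starting value, and so $|E|^2\le C_b$. The set $\{|E|^2\le C_b\}$ has $\nu$-measure at most $e^{C_bm}$. ∎

**Lemma B.4 (Degenerate points have small volume).** For each $b$ there is $\epsilon\in(0,1/4)$ such that, if $m\ge R^{C_b}$, the points of $\mathcal S(b,R,2)$ that are not $\epsilon^2$-nondegenerate have $\nu$-measure at most $e^{-3m}$.

*Proof.* Fix an $\epsilon^2/R^2$-net of the unit sphere of $\mathbb R^d$ with at most $(3R^2/\epsilon^2)^d$ points. Suppose $\theta$ is not $\epsilon^2$-nondegenerate. According to whether $s_d(E)<\epsilon$ or not, some $z$ in the net satisfies one of the following:

- (i) $|E^\top z|\le2\epsilon$.
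- (ii) $E^\top z\ne0$, and $\alpha=E^\top z/|E^\top z|$ satisfies $|Q^\top\alpha|\le2\epsilon$, where $Q$ is one of the $2H$ query or key matrices.

We dilate each of these sets into $\mathcal S'=\mathcal S(b+2\sqrt b+3,\,R+1,\,3)$.

*Case (i).* Replace $E$ by $E+(\frac1{2\epsilon}-1)zz^\top E$. This linear map has determinant $(2\epsilon)^{-m}$. It changes $E$ by at most $1$, and it adds to $E^\top E$ a positive semidefinite matrix of norm at most $1$. The image lies in $\mathcal S'$, and the density of $\nu$ does not decrease. So the set has measure at most $(2\epsilon)^m\nu(\mathcal S')$.

*Case (ii).* Fix all matrices other than $Q$. Write $Q=Q'+\alpha w^\top$, where $\alpha^\top Q'=0$ and $|w|\le2\epsilon$. The space $\mathcal N=\ker(EQ')$ has dimension at least $m-d$ and does not depend on $w$.

For $v\in\mathcal N$, the vector $y=Q'v$ satisfies $Ey=0$ and $y\perp\alpha$. By (3),
$$|y|^2=\langle v,Q^\top y\rangle\le\sqrt b\,|v||y|,$$
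so $|Q'v|\le\sqrt b|v|$.

Now multiply the component of $w$ in $\mathcal N$ by $1/(2\epsilon)$. This replaces $w$ by $\tilde w=w+v$, with $v\in\mathcal N$ and $|v|,|\tilde w|\le1$. The effects are as follows.

- $Q^\top Q$ changes by $\tilde w\tilde w^\top-ww^\top$, whose norm is at most $1$.
- $QQ^\top$ changes by $Qv\alpha^\top+\alpha(Qv)^\top+|v|^2\alpha\alpha^\top$, whose norm is at most $2\sqrt b+3$.
- $\operatorname{tr}\mathcal I_0$ decreases by at most $1$, and $\chi$ changes by at most $R\le\sqrt m$.

The image therefore lies in $\mathcal S'$. By Fubini's theorem, the set has measure at most $e^{m/2}(2\epsilon)^{m-d}\nu(\mathcal S')$.

Summing over the cases and using Lemma B.3 gives the bound
$$(2H+1)(3R^2/\epsilon^2)^d(2\epsilon)^{m-d}e^{C_bm}.$$
This is at most $e^{-3m}$ when $\epsilon$ is small enough in terms of $b,d,H$. ∎

**Proof of Theorem 3.2.** The point $\theta/\sigma$ follows the gradient flow of the coupled loss $\sigma^{-2}f(\sigma^4\Phi,\sigma^2M)$. We may therefore take $\sigma=1$, with $\rho$, $|\nabla f|$ and $\|\nabla^2f\|$ bounded by $R'=\Lambda^7$ at the times under consideration.

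Each initial matrix has norm at most $3$, except with probability $e^{-m/2}$ (Davidson & Szarek, 2001). Given $K_h$ with $\|K_h\|\le3$, the variable $\langle Q_h,K_h\rangle$ is centered Gaussian with variance at most $9$. So, except with probability $Ce^{-m/18}$, we have $b(\theta_0)\le b:=9(2H+1)$ and $\chi(\theta_0)\le\sqrt m$.

Fix $t\le m^{1/4}$. Consider the initial points of this kind that obey the norm bound on $[0,t]$ and for which $\theta_t$ is not $\epsilon^2$-nondegenerate. By Lemma B.2, their image lies in $\mathcal S(b,R',2)$. By Lemmas B.2 and B.4, their probability is at most $e^me^{-3m}$.

Take a union bound over the multiples of $1/m$ in $[0,m^{1/4}]$. Between consecutive such times, the singular values in Definition 3.1 change by at most $\Lambda^{C'}/m$, for a fixed $C'$. The theorem follows with $\eta=\epsilon^2/2$. ∎

## C Theoretical details in Sec. 3.2

### C.1 Escape from saddles

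Call $x$ a *$\mu$-saddle* if $\nabla^2L(x)$ has an eigenvalue at most $-\mu$, and at most $n$ eigenvalues below $-\mu/2$.

**Lemma C.1.** Suppose that $\Lambda_1\ge1$ bounds the second and third derivatives of $L$, in operator norm, on $\{\rho\le R+1\}$. Let $0<\mu\le1$ and $m\ge\max\{C,\sigma^{-2},R,\Lambda_1,1/\mu\}$. Put
$$r=\frac{\mu}{16(n+1)\Lambda_1},\qquad T(t)=\frac2\mu\big(\Lambda_1t+14\log m\big).$$
For each $t\le m$, the following event has probability at most $m^{-3}$: $\rho\le R$ on $[0,t]$, the point $\theta_t$ is a $\mu$-saddle, and $|\theta_u-\theta_t|\le r$ for all $u\in[t,t+T(t)]$.

*Proof.* Let $\mathcal B$ be the set of values of $\theta_t$ on this event. Let $p\le m^3$ be the number of parameters, and put $\epsilon=e^{-\Lambda_1t}m^{-7}\le r$.

*Step 1: the density is regular.* On the open set $\varphi_t(\mathbb R^p)$, the density of $\theta_t$ is
$$q_t(x)=q_0(\varphi_{-t}x)\exp\int_0^t\Delta L(\varphi_{-u}x)\,du .$$
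Let $x\in\mathcal B$ and $|y-x|\le\epsilon$. By Grönwall's inequality, the backward trajectory of $y$ exists for time $t$ and stays within $m^{-7}$ of that of $x$.

Since $|\varphi_{-t}x|\le m^2$, the two values of $\log q_0$ differ by at most $2m^{-3}$. The two integrals differ by at most $tp\Lambda_1m^{-7}\le m^{-2}$. Hence $q_t(x)\le2q_t(y)$. Averaging over $y$ in the ball $B_\epsilon(x)$ and integrating over $x\in\mathcal B$ gives
$$\mathbb P(\theta_t\in\mathcal B)\le2\sup_y\frac{\operatorname{vol}(\mathcal B\cap B_\epsilon(y))}{\operatorname{vol}B_\epsilon(y)}.\tag{4}$$

*Step 2: the set $\mathcal B$ is thin.* Fix $x_*\in\mathcal B\cap B_\epsilon(y)$. Put $\mathsf H=\nabla^2L(x_*)$ and $\gamma=\mu/(4(n+1))$. Divide $(-\mu,-\mu/2)$ into $n+1$ open intervals of length $2\gamma$. One of them contains no eigenvalue of $\mathsf H$. Let $-a$ be its midpoint, and put $\mathsf J=-\operatorname{sign}(\mathsf H+aI)$. Then $-\mathsf J(\mathsf H+aI)\succeq\gamma I$.

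Trajectories from $\mathcal B\cap B_\epsilon(y)$ stay within $3r$ of $x_*$ for time $T=T(t)$. The difference $w$ of two of them solves $\dot w=-(\mathsf H+\mathcal E)w$, with $\|\mathcal E\|\le3r\Lambda_1\le\gamma$. Therefore
$$\frac d{du}w^\top\mathsf Jw\ge2a\,w^\top\mathsf Jw .$$
Suppose $w(0)$ is parallel to a fixed lowest eigenvector of $\mathsf H$. Then $w(0)^\top\mathsf Jw(0)=|w(0)|^2$, and so $e^{aT}|w(0)|\le|w(T)|\le6r\le1$.

Every line in that direction thus meets $\mathcal B\cap B_\epsilon(y)$ in a set of diameter at most $e^{-\mu T/2}$. The ratio in (4) is at most $p\,e^{-\mu T/2}/\epsilon\le m^{-4}$. ∎

### C.2 A convergence criterion

Let $\eta$ be the constant of Theorem 3.2, and write $g=|\nabla L|$.

**Proposition C.2.** Let $L=f\circ F$ be a coupled loss, and let $\Lambda\ge\max\{2,\sigma,1/\sigma\}$. Suppose there are $C_0,L_0\ge1$, $\vartheta\in(0,1)$ and a set $\mathcal C=\{0=c_0<c_1<\dots<c_k\}$, $k\ge1$, with the following properties.

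- **(H0)** $f(0)\le L_0-1$, and the derivatives of $f$ of orders one to three at $x$ are bounded by $(\Lambda+|x|)^{C_0}$.
- **(H1)** At every $\frac\eta2$-nondegenerate point with $L\le L_0$,
$$\operatorname{dist}(L,\mathcal C)^\vartheta\le C_0(\rho+\Lambda^{C_0})\,g .$$
- **(H2)** If $c_1/2\le f(x)\le L_0$ and $|\nabla f(x)|\le(\Lambda+|x|)^{-C_0}$, then $\lambda_{\min}(\nabla^2f(x))\le-(\Lambda+|x|)^{-C_0}$.

Then there is $C=C(d,H,C_0,L_0,\vartheta,\mathcal C)$ such that, for $m\ge\Lambda^C$, the following hold together with probability at least $1-1/m$:

- $\rho(\theta_0)\le3\sigma$ and $|F(\theta_0)|\le m^{-1/4}$;
- the trajectory is $\frac\eta2$-nondegenerate at all times and has length at most $\Lambda^C$;
- $L(\theta_t)\le\Lambda^C(\log m)/t$ for all $t>0$.

*Proof.* The exponent in the condition $m\ge\Lambda^C$ is chosen last.

*Step 1: initialization.* Condition on $E$ and the $K_h$, with norms at most $3\sigma$. Each entry of $F(\theta_0)$ is then centered Gaussian with standard deviation at most $27\Lambda^4/\sqrt m$. So the first conclusion fails with probability at most $m^{-2}$. When it holds, (H0) gives $L(\theta_0)\le L_0$.

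*Step 2: the weights stay bounded.* Let $t_*$ be the infimum of the times at which $\theta_t$ is not $\frac\eta2$-nondegenerate. Put
$$u(t)=3\sigma+\Lambda^{C_0}+\int_0^tg,$$
so that $u\ge\rho+\Lambda^{C_0}$. Either the trajectory is constant, or $L$ is strictly decreasing with $\dot L=-g^2$. In the second case, (H1) gives, before $t_*$,
$$\frac d{dt}\log u=\frac{g^2}{ug}\le C_0\frac{-\dot L}{\operatorname{dist}(L,\mathcal C)^\vartheta}.$$
The function $\operatorname{dist}(\cdot,\mathcal C)^{-\vartheta}$ is integrable on $[0,L_0]$. Hence $u\le R:=\Lambda^C$ up to time $t_*$.

Apply Theorem 3.2 with this $R$. On its event, continuity forces $t_*>m^{1/4}$, and the trajectory is $\eta$-nondegenerate up to time $m^{1/4}$.

The derivatives of $F$ are bounded by $C(1+\rho)^3$, independently of $m$. So the first three derivatives of $L$ are bounded by some $\Lambda_1=\Lambda^C$ on $\{\rho\le R+1\}$.

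*Step 3: bands.* Let $\beta<1$ be less than half of every gap in $\mathcal C$. Call $\{|L-c_j|\le\beta\}$ the $j$-th band. Before $t_*$ we have
$$g\ge\Lambda^{-C}\operatorname{dist}(L,\mathcal C)^\vartheta.\tag{5}$$
It follows that the time spent outside the bands is at most $\Lambda^C\beta^{-2}$. The length traveled inside one band is at most $\Lambda^C\beta^{1-\vartheta}$.

Suppose the trajectory lies in a band $j\ge1$ throughout $[t,t+1]$, with $t+1<t_*$. Since $g(t+s)\ge e^{-\Lambda_1s}g(t)$ and $\int_t^{t+1}g^2\le2\beta$, we get $g(t)^2\le6\Lambda_1\beta$. By (2), $|\nabla f|\le\Lambda^C\sqrt\beta$ at time $t$. Now write
$$\nabla^2L=DF^\top\nabla^2f\,DF+\sum_{i=1}^n\partial_if\,\nabla^2F_i .$$
The first term has rank at most $n$. For small $\beta$, (H2) and the right inverse of $DF$ from Sec. 3.1 show that it has an eigenvalue at most $-2\mu$. Here $\mu=\Lambda^{-C}$ does not depend on $\beta$. The second term has norm at most $\Lambda^C\sqrt\beta$.

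Choose $\beta=\Lambda^{-C}$ so small that this norm is at most $\mu/2$. Then $\theta_t$ is a $\mu$-saddle. Require also that the length inside a band be at most
$$\min\{r,\ \eta\sigma/4,\ \eta\sigma^2/(8R)\}.\tag{6}$$

*Step 4: crossing the bands.* Exclude the event of Lemma C.1 for every integer $t\le m^{1/4}$. Suppose a band $j\ge1$ is entered at time $t'$, and let $t=\lceil t'\rceil$. If $t+T(t)\le m^{1/4}$, the band must be left by time $t+T(t)$. Otherwise Step 3 would place the trajectory in an excluded event.

The loss is monotone and there are only $k$ such bands. By induction, $L\le\beta$ at time $T_1=\Lambda^C\log m$. The induction is valid because $T_1\le m^{1/4}$.

*Step 5: the last band.* The point $\theta_{T_1}$ is $\eta$-nondegenerate. By (6), the remaining motion before $t_*$ keeps the trajectory $\frac{3\eta}4$-nondegenerate. So $t_*=\infty$, and Step 2 bounds the total length.

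After time $T_1$, (5) gives $\dot L\le-\Lambda^{-C}L^2$, and hence $L(\theta_t)\le\Lambda^C/(t-T_1)$. Together with $L\le L_0$ for $t\le2T_1$, this proves the rate. The excluded events have total probability less than $1/m$. ∎

We use the Łojasiewicz inequality in the following form, which follows from the local version by compactness.

> **(Ł)** If $\phi\ge0$ is real analytic and $\mathcal K$ is compact, there are a finite set $\mathcal C\subset[0,\infty)$ containing $0$ and $1$, an exponent $\vartheta\in[3/4,1)$ and a constant $C$ such that $\operatorname{dist}(\phi,\mathcal C)^\vartheta\le C|\nabla\phi|$ on $\mathcal K$.

### C.3 The landscape of the Markov loss

Put $L_0=1+\log d$, and write
$$S=\tau\Phi,\quad A=\mathbb A(S),\quad Z=AM,\quad G=\nabla\ell(Z),\quad\Pi=I-\mathbf 1\pi^\top,\quad J=I-\tfrac1d\mathbf 1\mathbf 1^\top .$$
The following identities will be used repeatedly:
$$\ell(Z)=\ell(ZJ),\quad GJ=G,\quad\nabla_Mf=A^\top G,\quad G^\top\mathbf 1=(A^\top G)^\top\mathbf 1,\quad\Pi A=\Pi A\Pi .$$
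Also $Z^\top G=U^\top\nabla_UL$, so
$$|Z^\top G|\le\rho g.\tag{7}$$

On the space $\{Z=ZJ\}$, the function $\ell$ is coercive and has positive definite Hessian. Hence, on $\{\ell\le L_0\}$,
$$c\,|(Z-\log P)J|^2\le\ell(Z)\le C|G|^2.\tag{8}$$
The logarithm is entrywise, and the constants depend only on $d$ and $p_{\min}$.

Finally, $D\mathbb A[\Psi]_{ij}=A_{ij}(\Psi_{ij}-\sum_kA_{ik}\Psi_{ik})$. So, for any numbers $c_i$,
$$Y\mathbf 1=0,\quad\Psi_{ij}=Y_{ij}/A_{ij}+c_i\quad\Longrightarrow\quad D\mathbb A[\Psi]=Y.\tag{9}$$

The matrix $M$ is not bounded on sublevel sets, so (Ł) cannot be applied to $f$ directly. We apply it to a bounded refactorization. In the next lemma, $\zeta>0$ and $0<\xi\le1$ are arbitrary. They equal $1$ in this appendix, and they take the values of Sec. 3.3 in Appendix D. For $z=(z_0,X,Y)\in\mathbb R^d\times\mathbb R^{d\times d}\times\mathbb R^{d\times d}$, define
$$\phi_\zeta(z)=\ell\big(\zeta(\mathbf 1z_0^\top+XY)\big).$$

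**Lemma C.3 (Bounded refactorization).** Suppose $|ZJ|\le a\zeta$. There is a point $z$, with $|z|$ bounded in terms of $a$ and $d$, such that $\phi_\zeta(z)=\ell(Z)$ and
$$|\nabla\phi_\zeta(z)|\le C\Big(\frac\zeta\xi|A^\top G|+\xi|G(\Pi M)^\top|+|Z^\top G|+|G(\Pi Z)^\top|\Big).$$

*Proof.* Put $z_0=JZ^\top\pi/\zeta$, $X=\Pi A/\xi$ and $Y=\xi\Pi MJ/\zeta$. Then $z_0$ and $W:=XY=\Pi ZJ/\zeta$ are bounded, and $\zeta(\mathbf 1z_0^\top+W)=ZJ$. Define
$$X_1=X(I+YY^\top)^{1/2},\qquad Y_1=(I+YY^\top)^{-1/2}Y,$$
$$X_2=X_1(I+X_1^\top X_1)^{-1/2},\qquad Y_2=(I+X_1^\top X_1)^{1/2}Y_1 .$$
Then $X_2Y_2=W$, $\|X_2\|\le1$ and $\|Y_1\|\le1$. Moreover,
$$X_2X_2^\top\preceq XX^\top+WW^\top,\qquad Y_2^\top Y_2=Y_1^\top Y_1+W^\top W\preceq Y^\top Y+W^\top W .$$
So $z=(z_0,X_2,Y_2)$ is bounded. The gradient there is $\zeta(G^\top\mathbf 1,\,GY_2^\top,\,X_2^\top G)$, and its norm is at most
$$\zeta\big(|G^\top\mathbf 1|+|X^\top G|+|GY^\top|+|W^\top G|+|GW^\top|\big).$$
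Substitute the definitions, and use $\Pi^\top G=G-\pi\mathbf 1^\top G$ and $|G^\top\mathbf 1|\le\sqrt d\,|A^\top G|$. ∎

Now let $f=\ell(\mathbb A(S)M)+\Omega(S)$. On $\{f\le L_0\}$ we have $|S_{ij}|\le B+L_0$, and so $A_{ij}\ge c\Lambda^{-2}$.

**Lemma C.4 (The cap creates no critical points).** On $\{f\le L_0\}$,
$$\Omega^{3/4}+|G(\Pi M)^\top|\le C\big(\Lambda^2|\nabla_Sf|+|\langle G,Z\rangle|+|\langle G,\mathbf 1\pi^\top M\rangle|\big),$$
where $C$ does not depend on $B$.

*Proof.* Let $Y\mathbf 1=0$ and $|Y_{ij}|\le\pi_j/2$. With $n_i=\sum_k\pi_ke^{S_{ik}}$, define
$$\Psi^Y_{ij}=n_i\Big(\frac{\pi_j+Y_{ij}}{\pi_j}e^{-S_{ij}}-1\Big)=\frac{\pi_j+Y_{ij}}{A_{ij}}-n_i .$$
Then $|\Psi^Y|\le C\Lambda^2$, and (9) gives $D\mathbb A[\Psi^Y]=\mathbf 1\pi^\top+Y-A$. Hence
$$-\langle G,YM\rangle-\langle\nabla\Omega,\Psi^Y\rangle=-\langle\nabla_Sf,\Psi^Y\rangle+\langle G,\mathbf 1\pi^\top M\rangle-\langle G,Z\rangle .$$
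Whenever $|S_{ij}|>B\ge1$, the entry $\Psi^Y_{ij}$ has the sign opposite to $S_{ij}$. So $-\langle\nabla\Omega,\Psi^Y\rangle\ge0$.

Taking $Y=Y'\Pi$, with $Y'$ ranging over a small ball, bounds $|G(\Pi M)^\top|$.

For $Y=0$ and $|S_{ij}|\ge1$, we have $|\Psi^0_{ij}|\ge\pi_j|e^{S_{ij}}-1|\ge\pi_j/2$. Therefore
$$-\langle\nabla\Omega,\Psi^0\rangle\ge c\sum_{i,j}(|S_{ij}|-B)_+^3\ge c\,\Omega^{3/4},$$
which bounds the other term. ∎

**Proof of Theorem 3.3.** We verify the hypotheses of Proposition C.2, with constants depending only on $P$. Passing between $\Phi$ and $S$ costs only powers of $\Lambda$.

*(H0).* We have $f(0)=\ell(0)\le\log d$. The derivatives of $\ell$ and $\mathbb A$ of orders one to three are bounded, and those of $\Omega$ grow polynomially.

*(H1).* Put $\Gamma=(\rho+\Lambda^C)g$. By (2) and (7), the quantities $|A^\top G|$, $\Lambda^2|\nabla_Sf|$, $|Z^\top G|$ and $|\langle G,Z\rangle|$ are all at most $C\Gamma$.

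Consider the variation $\delta E=\mathbf 1\pi^\top E$, whose norm is at most $C\rho$. It gives $A\,\delta M=\mathbf 1\pi^\top M$ and $\delta S=\mathbf 1\pi^\top S+S\pi\mathbf 1^\top$. Since $|\delta S|\le C\Lambda$,
$$|\langle G,\mathbf 1\pi^\top M\rangle|\le C\rho g+C\Lambda|\nabla_Sf|\le C\Gamma .$$
Lemma C.4 now bounds $\Omega^{3/4}$ and $|G(\Pi M)^\top|$ by $C\Gamma$. The same bound holds for $G(\Pi Z)^\top=G(\Pi M)^\top(\Pi A)^\top$.

By (8), $|ZJ|\le C$. Apply Lemma C.3 with $\zeta=\xi=1$, and apply (Ł) to $\phi_1$ on a fixed ball. This gives $\operatorname{dist}(\ell,\mathcal C)^\vartheta\le C\Gamma$. Since $\vartheta\ge3/4$ and $\Omega\le L_0$,
$$\operatorname{dist}(f,\mathcal C)^\vartheta\le\operatorname{dist}(\ell,\mathcal C)^\vartheta+\Omega^\vartheta\le C\Gamma .$$

*(H2).* Let $\Upsilon=\Lambda+|x|$. Suppose $c_1/2\le f\le L_0$ and $|\nabla f|\le\epsilon$, where $\epsilon$ is a sufficiently small power of $1/\Upsilon$.

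We have $\langle G,Z\rangle=\langle\nabla_Mf,M\rangle$ and $\langle G,\mathbf 1\pi^\top M\rangle=\langle\nabla_Mf,\mathbf 1\pi^\top M\rangle$. So Lemma C.4 gives $\Omega^{3/4}\le\Upsilon^C\epsilon$. Hence $\ell\ge c_1/4$, and $\|G\|\ge c$ by (8).

Choose unit vectors $u,y$ with $Gy=\|G\|u$. Then $|A^\top u|\le C\epsilon$. Since $A$ is square, there is a unit vector $v$ with $|Av|\le C\epsilon$. From $A\mathbf 1=\mathbf 1$ we get $v-Jv=Av-AJv$, and so $|Jv|\ge c$.

By (9), there is $\Psi$ with $|\Psi|\le C\Lambda^2$ and $D\mathbb A[\Psi]=u(Jv)^\top$. For $s>0$, the second derivative of $f$ in the direction $(\delta S,\delta M)=(-s\Psi,\,vy^\top)$ is
$$s^2\nabla_S^2f[\Psi,\Psi]-2s\Big(\|G\|\,|Jv|^2+\nabla^2\ell\big[u(Jv)^\top M,\,Avy^\top\big]\Big)+\nabla^2\ell\big[Avy^\top,Avy^\top\big].$$
This is at most $\Upsilon^Cs^2-2s(c-\Upsilon^C\epsilon)+C\epsilon^2$. Choose first $s$, and then $\epsilon$, as small enough powers of $1/\Upsilon$. The expression is then at most $-\Upsilon^{-C}$, while the direction has norm at most $\Upsilon^C$. This proves (H2). ∎

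**Proof of Corollary 3.4.** Take $c=1/C$ and $B=c\log m$ in Theorem 3.3, so that $\Lambda=m^c$. If the uncapped trajectory never has a logit above $B$ in modulus, it is also the capped trajectory. ∎

## D Theoretical details in Sec. 3.3

We show that the cap at $B=1$ is never reached. Constants in this appendix depend only on $d$ and $p_{\min}$.

The first lemma replaces (Ł) by an estimate that is uniform in the chain. It is the valley-line argument of Kurdyka (1998) and of D'Acunto and Kurdyka (2021).

**Lemma D.1.** Let $\mathcal K$ be a closed ball, and define
$$\psi(v)=\min\{|\nabla\phi_\zeta(z)|:\ z\in\mathcal K,\ \phi_\zeta(z)=v\},$$
with $\min\emptyset=\infty$. Then $\int_0^\infty dv/\psi(v)$ is bounded in terms of $d$ and $\mathcal K$ only.

*Proof.* The family $\phi_\zeta$, with parameters $(P,\zeta)$, is definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use definable choice and the monotonicity theorem for definable families (van den Dries, 1998).

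They provide minimizers $z(v)$ and a partition of $\phi_\zeta(\mathcal K)$ into points and open intervals. The number of pieces is bounded independently of $(P,\zeta)$, and on each interval every coordinate of $z$ is $C^1$ and monotone. The total length of $z$ on these intervals is therefore bounded. Differentiating $\phi_\zeta(z(v))=v$ gives $1/\psi(v)\le|z'(v)|$. ∎

**Lemma D.2.** Suppose $\theta$ is $\frac\eta2$-nondegenerate, $\|S\|<1$ and $|ZJ|\le C\zeta$. Then, with $g=|\nabla\mathcal L|$,
$$|G(\Pi Z)^\top|\le C\rho g\Big(1+\frac\zeta{\sigma^2}+\frac{\|S\|^2}{\tau\sigma^4}\Big).$$

*Proof.* Note that $\rho\ge c\sigma$, and that $|G^\top\mathbf 1|\le Cg/\sigma$ by (2). We must bound $\langle G,X_0\Pi Z\rangle$ for $|X_0|\le1$.

Write $X_0\Pi=X+\mathbf 1\pi^\top X_0\Pi$, where $X=\Pi X_0\Pi$. The second summand contributes at most $C\zeta g/\sigma$, which is within the claimed bound. For the first, we construct a variation of norm $O(\rho)$ whose effect on $Z$ is nearly $XZ$.

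*Step 1: a Lyapunov equation.* Put $D_\pi=\operatorname{diag}(\pi)$, $V=D_\pi-\pi\pi^\top=\Pi^\top D_\pi\Pi$ and $\Sigma=E^\top VE$. Take a singular value decomposition $D_\pi^{1/2}\Pi E=\sum_as_au_av_a^\top$ with all $s_a>0$. Define
$$X'=D_\pi^{-1/2}(X^\top D_\pi+D_\pi X)D_\pi^{-1/2},\qquad\Theta=\sum_{a,b}\frac{s_as_b}{s_a^2+s_b^2}\,(u_a^\top X'u_b)\,v_av_b^\top .$$
Then $\Theta$ is symmetric, $|\Theta|\le C$, and
$$\Theta\Sigma+\Sigma\Theta=E^\top(X^\top V+VX)E.\tag{10}$$

The rows of $\Theta$ lie in the row space of $\Pi E$. So $\Theta'=\Theta E^+$ satisfies $\Theta'E=\Theta$, $\Theta'\mathbf 1=0$ and $\|\Theta'\|\le C/\sigma$. Put
$$N=X-\Pi E\Theta',\qquad w^\top=\pi^\top E\Theta' .$$
Then $N\mathbf 1=0$, $\pi^\top N=0$, $w^\top\mathbf 1=0$, and $|N|+|w|\le C\rho/\sigma$. Equation (10) says that $E^\top(N^\top V+VN)E=0$. Since $E$ has rank $d$,
$$N^\top V+VN=0.\tag{11}$$

*Step 2: the variation.* Take
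$$\delta E=XE+\mathbf 1\pi^\top E\Theta,\qquad\delta U=-\Theta U,\qquad\delta K=-\Theta K,\qquad\delta Q=0 .$$
Its norm is at most $C\rho$. We have $\delta E=(X+\mathbf 1w^\top)E$ and $\delta E-E\Theta=NE$. Hence
$$\delta M=NM,\qquad\delta S=(X+\mathbf 1w^\top)S+SN^\top .$$
Taylor expansion gives $A=\mathbf 1\pi^\top+SV+O(\|S\|^2)$ and $\delta A=\delta S\,V+O(\|S\|\,|\delta S|)$. By (11),
$$\delta A+AN=(X+\mathbf 1w^\top)A+Y,\qquad Y\mathbf 1=0,\qquad|Y|\le C\|S\|^2\rho/\sigma .$$
Therefore $\delta Z=XZ+\mathbf 1w^\top Z+YM$.

*Step 3: the estimates.* We have $|\langle G,\delta Z\rangle|\le C\rho g$, and
$$|\langle G,\mathbf 1w^\top Z\rangle|\le|G^\top\mathbf 1|\,|w|\,|ZJ|\le C\rho g\,\zeta/\sigma^2.$$
Since $A_{ij}\ge c$, (9) and (2) give
$$|\langle G,YM\rangle|\le\frac{C|Y|\,g}{\tau\sigma^3}\qquad\text{whenever }Y\mathbf 1=0.\tag{12}$$
These three estimates bound $\langle G,XZ\rangle$ as claimed. ∎

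**Proof of Theorem 3.5.** Run the capped flow with $B=1$, on the event of Proposition C.2. After increasing $C(P)$, the bound $|F(\theta_0)|\le m^{-1/4}$ gives $L(\theta_0)\le2\zeta^2$. Applying (8) at $Z$ and at $0$ shows that $|ZJ|\le C\zeta$ at all times.

Put
$$u(t)=3\sigma+\rho_*\kappa^{-3}+\int_0^tg .$$
Then $u\ge\rho+\rho_*\kappa^{-3}$ and $u(0)\le4\rho_*\kappa^{-3}$.

Let $C_1\ge8$ be a constant to be fixed, and take $c=C_1^{-8}$ in the theorem. As long as $u\le C_1\rho_*\kappa^{-3}$,
$$\|S\|^2\le\tau^2u^8\le C_1^8\xi^2\kappa^{-24}\le\xi\kappa^4<1 .$$
So the cap is inactive. We have $\tau\sigma^4=\xi\kappa^4$ and $\zeta/\sigma^2=\xi\kappa^{-2}\le1$. Lemma D.2 therefore gives $|G(\Pi Z)^\top|\le C\rho g$.

The other three terms in Lemma C.3 are bounded by (2), (12) and (7):
$$\frac\zeta\xi|A^\top G|\le C\frac{\rho_*}\kappa g,\qquad\xi|G(\Pi M)^\top|\le C\frac{\rho_*}{\kappa^3}g,\qquad|Z^\top G|\le\rho g .$$
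Let $\mathcal K$ be a ball containing the points supplied by Lemma C.3. Then $\psi(L)\le C_2ug$, where $C_2$ does not depend on $C_1$. Consequently
$$\frac d{dt}\log u\le C_2\frac{-\dot L}{\psi(L)} .$$
By Lemma D.1, $u\le4e^{C_3}\rho_*\kappa^{-3}$, where $C_3$ does not depend on $C_1$.

Choose $C_1=8e^{C_3}$. By continuity, $u$ never reaches $C_1\rho_*\kappa^{-3}$. The cap is thus never active, and the capped flow is the flow of $\mathcal L$. ∎

## E Theoretical details in Sec. 3.4

**Proof of Theorem 3.6.** In both parts, take $L_0=f(0)+1$ and apply Proposition C.2.

*Part 1.* Hypothesis (H0) is assumed. Hypothesis (H1) follows from (2) and from (Ł) on the compact set $\{f\le L_0\}$.

On the compact set $\{c_1/2\le f\le L_0\}$, the continuous function $\max\{|\nabla f|,-\lambda_{\min}(\nabla^2f)\}$ is positive. It is therefore bounded below by a positive constant, which gives (H2).

*Part 2.* The matrices $T_l$ are bounded, and their derivatives in the $\Phi_{l,h}$ grow at most polynomially. This gives (H0).

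Each factor of $T_N$ has the form $I+a\bar A$, with $\bar A$ row-stochastic. Its inverse has $\ell^\infty$ operator norm at most $1/(1-a)$. So $s_d(T_N)\ge(1-a)^N/\sqrt d$. By (8), on $\{f\le L_0\}$,
$$|\nabla_Mf|^2=|T_N^\top G|^2\ge c\,f .$$
Hence (H1) holds with $\mathcal C=\{0,1\}$ and $\vartheta=1/2$, and (H2) is vacuous for large $C_0$.

By Proposition C.2, the trajectory is $\frac\eta2$-nondegenerate at all times. Then (2) gives $\dot L\le-c\sigma^2L$, which proves the exponential rate. ∎
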